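# Byzantine-Robust Federated Learning with Bounded Loss Heterogeneity: Query Lower Bounds and Algorithms for Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The analysis of FedLAW by Parsa et al. involves the *loss heterogeneity* $\varepsilon$, the mean absolute deviation of the honest clients' losses. We ask what $\varepsilon$ alone can guarantee. We consider smooth, strongly convex losses with condition number $\kappa\ge60$, in unrestricted dimension, with loss heterogeneity at most $\varepsilon$ at every point. Of the $n$ clients, $b\in[n/10,2n/5]$ are Byzantine. The normalized gradient bound is $\Gamma\ge4n^2$, and the server makes $T\ge(n\Gamma)^8$ exact loss-and-gradient queries.

For polynomial $T$, the minimax excess loss is $\varepsilon\sqrt{\min\{b,\kappa\}}$ up to logarithmic factors, whereas the corresponding term in the FedLAW guarantee has order at least $b\kappa\varepsilon$. With unlimited queries the minimax excess loss is $\Theta(\varepsilon)$. This level is reached if and only if $\log T=\Omega(\min\{b,\kappa^2\})$. When $\kappa\ge b$, the whole trade-off is $\Theta(\varepsilon(1+\sqrt{b/\log T}))$. The lower bounds hold for all randomized algorithms.

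## 1 Introduction

In Federated Learning (FL), a server minimizes the average of losses held by many clients. Some clients may be Byzantine and report false information. When honest clients hold different data, an unusual report need not be malicious, so the achievable accuracy depends on how their heterogeneity is restricted.

The usual restriction is a bound $\zeta^2$ on the variance of the honest gradients. For $\mu$-strongly convex losses and a Byzantine fraction $\delta$ bounded away from $1/2$, the optimal excess loss then has order $\delta\zeta^2/\mu$ (Karimireddy et al., 2022; Allouah et al., 2023). Later work sharpens the error bounds and convergence rates (Shi et al., 2025; Gaucher et al., 2026; Ruan et al., 2026). In this theory the error floor depends on the *fraction* of attackers, and polynomially many queries reach it.

Parsa et al. (2025) introduce FedLAW, which learns aggregation weights from losses as well as gradients. Their analysis contains a second quantity, the loss heterogeneity $\varepsilon$. Their squared bias bound includes $2b\varepsilon/\alpha$, where the step size $\alpha$ is at most the inverse smoothness constant. Inserted in their strongly convex guarantee, this gives a term of order at least $b\kappa\varepsilon$, in addition to gradient heterogeneity terms. They measure average values of $\varepsilon$ of only 0.01 and 0.04 on strongly non-IID data. It is therefore natural to ask for the best guarantee that uses no gradient heterogeneity bound.

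The closest related problem is approximately convex minimization, since the median reported loss approximates the honest objective within $O(\varepsilon)$. There the error grows with the dimension or the geometry (Belloni et al., 2015; Singer and Vondrák, 2015; Risteski and Li, 2016; Pasechnyuk-Vilensky et al., 2023). Those lower bounds concern a single inexact value oracle. They do not apply to a server that receives exact values and gradients from every honest client. At the other extreme, Liu et al. (2021) obtain robustness under a redundancy condition by enumerating subsets of clients. We determine when an exponential number of queries is necessary under loss heterogeneity.

**Contributions.** The following hold under Assumption 1, with the ranges of $\kappa$, $\Gamma$ and $T$ given in Section 4.

- For a constant Byzantine fraction, every algorithm has excess loss $\Omega(\varepsilon\min\{\sqrt{b/\log T},\sqrt\kappa/(\log T)^{1/4}\})$. If $\kappa\ge n^2$, the bound $\Omega(\varepsilon\sqrt{b/\log T})$ holds however small the fraction is (Theorem 1).
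- An algorithm that learns a Gaussian smoothing attains $O(\varepsilon\sqrt{\kappa\log n})$, using polynomially many queries and semidefinite projections (Theorem 2).
- Two further algorithms, with exponential server computation, attain $O(\varepsilon(1+\kappa/\sqrt{\log T}))$ and $O(\varepsilon(1+\sqrt{b/\log T}))$ (Theorems 3 and 4). Together these results give the three tight statements in the abstract (Corollary 5).

## 2 Notation and Model

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$, and $P_K$ for the projection onto $K$. The closed unit ball is $\Theta$. The letters $c,C$ denote positive absolute constants, which may change between occurrences. The *medoid* of $g_1,\dots,g_n$ in a seminorm is a $g_j$ that minimizes the sum of distances to all $g_i$. The symbol $\mathbb E_t$ denotes expectation given everything before iteration $t$.

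### 2.2 Model

There are $n\ge10$ clients, of which $1\le b\le2n/5$ are Byzantine. Put $\delta=b/n$ and $h=n-b$. The unknown honest set is $\mathcal H$, and the objective is $F=\frac1h\sum_{i\in\mathcal H}f_i$ on $\mathbb R^d$.

In one *query* the server broadcasts a point $\theta$, and each honest client returns $f_i(\theta)$ and $\nabla f_i(\theta)$. Byzantine clients return arbitrary losses and gradients. They know everything except the random choices of future iterations. A round of FedLAW with exact gradients uses two queries.

## 3 Byzantine-Robust Federated Learning under Loss Heterogeneity

### 3.1 Problem Formulation

**Assumption 1.**

**(A) Client loss functions**

- (A1) Each honest $f_i$ is $\mu$-strongly convex and $L$-smooth, and $\kappa=L/\mu$.
- (A2) The minimizer $\theta^\star$ of $F$ lies in $\Theta$. Honest gradients have norm at most $\Gamma\varepsilon$ on $\Theta$, where $\Gamma\ge2$.

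**(B) Loss heterogeneity**

- (B1) The functions $u_i=f_i-F$ satisfy $\frac1h\sum_{i\in\mathcal H}|u_i(\theta)|\le\varepsilon$ for every $\theta\in\mathbb R^d$.

Condition (B1) is the loss heterogeneity condition in (D1) of Parsa et al., imposed at all points rather than at the iterates. Condition (A2) fixes the scale. The server knows all numerical parameters.

Write $\operatorname{gap}(\theta)=F(\theta)-F(\theta^\star)$. For given $n,b,\kappa,\Gamma,\varepsilon$, define
$$\mathcal E(T)=\inf_{\text{algorithms}}\ \sup\ \mathbb E\operatorname{gap}(\hat\theta).$$
The infimum is over randomized algorithms that make at most $T$ queries and output $\hat\theta$. The supremum is over dimensions, instances satisfying Assumption 1, and attacks. Our benchmark is thus the honest optimum, whereas Parsa et al. compare with the optimum under their limiting weights.

### 3.2 Proposed Algorithms

Divide all losses by $\varepsilon$, so that $\varepsilon=1$. Each algorithm runs for $J$ iterations. In each iteration it computes client scores $D_i\ge0$ and takes a projected gradient descent step on $\langle w,D\rangle$ over
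$$\mathcal W=\Big\{w\in[0,1]^n:\ \sum_iw_i=h\Big\}.$$
This is a rescaling of the capped simplex used by FedLAW. Filtering by regret minimization follows Hopkins et al. (2020). Step sizes are given in the Supplementary.

**Algorithm 1 (learned smoothing).** Randomized smoothing is a standard tool (Duchi et al., 2012). Here it turns agreement of losses into agreement of gradients, and its covariance is learned with the model. The state is a point $(\theta_t,M_t)$ of the convex set
$$\mathcal Y=\{(\theta,M):M\succeq\theta\theta^\top,\ \operatorname{tr}M\le1\}.$$
Start at $(0,0)$ and take $J=\lceil\kappa^2\Gamma^4\rceil$.

1. Set $\Sigma=M_t-\theta_t\theta_t^\top$. Query $\lceil\kappa\Gamma^2\rceil$ independent points from $\mathcal N(\theta_t,\Sigma/\kappa)$. Let $g_i$ be client $i$'s average gradient, clipped to norm $2\sqrt\kappa\,\Gamma$.
2. Let $\hat g$ be the medoid in $\|\cdot\|_\Sigma$, and set $D_i=\|g_i-\hat g\|_\Sigma$.
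3. With $X=M-\theta\theta_t^\top-\theta_t\theta^\top+\theta_t\theta_t^\top$, take a projected gradient ascent step over $\mathcal Y$ on
$$r_t(\theta,M)=\langle\hat g,\theta_t-\theta\rangle+\frac5n\sum_iw_i\sqrt{1+\|g_i-\hat g\|_X^2}-\frac\mu2\operatorname{tr}X.$$

The output is the average of $\theta_1,\dots,\theta_J$.

**Candidate honest sets.** The other two algorithms keep a distribution $\pi$, initially uniform, on all sets $S\subset[n]$ of size $h$. They also keep a model $\theta_S$ for each set. In every iteration, put
$$U=\{i:w_i\ge1/5\},\qquad q=|U|-b,$$
and let $A_S$ consist of the $q$ smallest indices in $S\cap U$. Since $\sum_i(1-w_i)=b$, we have $|U|\ge n-5b/4$. Therefore
$$q\ge n/10,\qquad|U\setminus A_S|=b,\qquad\sum_{i\in U}D_i\le5\langle w,D\rangle.\tag{1}$$

Each candidate receives an affine reward function $r_S$. Its model takes a projected gradient ascent step on $r_S$, and $\pi$ takes a multiplicative weights step on the values $r_S(\theta_S)$. Reported gradients are clipped to norm $\Gamma$. The output is the queried point with the smallest median reported loss.

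**Algorithm 2 (conditioning).** The inputs are an integer $k\ge1$ and a ball of radius $R$ containing $\theta^\star$. The models stay in the intersection of this ball with $\Theta$, and $J=\lceil n\Gamma^2\rceil$. For a set $\mathcal C$ of candidates, called a cell, define
$$\theta_{\mathcal C}=\mathbb E_\pi[\theta_S\mid\mathcal C],\qquad c_{i,\mathcal C}=\operatorname{Cov}_\pi(\mathbf1[i\in A_S],\theta_S\mid\mathcal C),\qquad\gamma_{\mathcal C}=\max_i\|c_{i,\mathcal C}\|.$$

1. Build $k$ nested partitions of the candidates, starting with the trivial one. To refine a partition, split each cell according to whether $i\in A_S$, for an $i$ attaining $\gamma_{\mathcal C}$. Keep the partition that minimizes $\sum_{\mathcal C}\pi(\mathcal C)\gamma_{\mathcal C}^2$.
2. Query each $\theta_{\mathcal C}$ and obtain gradients $g_{i,\mathcal C}$. Let $\hat g_{\mathcal C}$ be their medoid in $\|x\|_{\mathcal C}=\max_j|\langle x,c_{j,\mathcal C}\rangle|$.
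3. Set
$$D_i=\sum_{\mathcal C}\pi(\mathcal C)\|g_{i,\mathcal C}-\hat g_{\mathcal C}\|_{\mathcal C},\qquad r_S(\theta)=\frac1q\sum_{i\in A_S}\langle g_{i,\mathcal C},\theta_{\mathcal C}-\theta\rangle\quad(S\in\mathcal C).$$

Conditioning to reduce correlations is the idea behind correlation rounding (Barak et al., 2011).

**Algorithm 3 (random tilting).** The inputs are $J$ and $\sigma\in(0,1/4]$, and the models stay in $\Theta$. For $z\in\mathbb R^U$, write $z(A)=\sum_{i\in A}z_i$ and
$$\rho_z(S)=\frac{e^{z(A_S)}}{\sum_{S'}\pi(S')e^{z(A_{S'})}},\qquad\theta(z)=\sum_S\pi(S)\rho_z(S)\theta_S.$$

1. Draw $z=\sigma(\xi+\omega)$, where the $\xi_i$ have density $e^{-|x|}/2$, the $\omega_i$ are uniform on $[0,1]$, and all are independent. For $i\in U$ and $a\in\{0,1\}$, obtain $z^{i,a}$ by replacing $\omega_i$ with $a$. Write $\rho^{i,a}=\rho_{z^{i,a}}$ and $\theta^{i,a}=\theta(z^{i,a})$.
2. Query all the points $\theta^{i,a}$. Let $\operatorname{med}^{i,a}$ be the median loss at $\theta^{i,a}$, and let $g_i$ be client $i$'s gradient at $\theta^{i,1}$.
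3. Put $\Lambda=4200/\sigma$ and $D_i=0$ for $i\notin U$. Set
$$D_i=\big(\langle g_i,\theta^{i,0}-\theta^{i,1}\rangle-\operatorname{med}^{i,0}+\operatorname{med}^{i,1}\big)_+\qquad(i\in U),$$
$$r_S(\theta)=\frac1n\sum_{i\in A_S}\rho^{i,0}(S)\big(\langle g_i,\theta^{i,1}-\theta\rangle-\Lambda\big).$$

The analysis integrates by parts in the tilt, in the spirit of fingerprinting arguments (Dwork et al., 2015).

## 4 Theoretical Analyses

### 4.1 Lower Bound Analysis

**Theorem 1 (Query lower bound).** *Let $\kappa\ge6/\delta$, $\Gamma\ge4n^2$ and $T\ge n$. Then*
$$\mathcal E(T)\ge c\,\varepsilon\left(1+\min\left\{\sqrt{\frac{\delta b}{\log T}},\ \frac{\delta\sqrt\kappa}{(\log T)^{1/4}}\right\}\right).\tag{2}$$
*If moreover $\kappa\ge n^2$, then*
$$\mathcal E(T)\ge c\,\varepsilon\left(1+\sqrt{b/\log T}\right).\tag{3}$$
*In the hard instances, every client answers according to a fixed, nonnegative, smooth and strongly convex loss. At every point, no Byzantine gradient is longer than the longest honest gradient.*

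*Proof.* See Section B in the Supplementary. ∎

The last two sentences place the attack within condition (E1) of Parsa et al. Neither clipping nor checking the consistency of reports can avoid the bound. Inequality (3) shows that a dependence on the *number* of attackers, as in their guarantee, is unavoidable when only loss heterogeneity is controlled.

**Remark 1.** The proof also applies to the FedLAW objective $\min_{\theta,w}\sum_iw_if_i(\theta)$ with sparsity $h$ and cap $1/h$. Whenever the second summand in (2) or (3) exceeds a suitable absolute constant, the same lower bound holds for the optimization error of that problem on the hard instances.

### 4.2 Convergence Analysis

**Theorem 2 (Learned smoothing).** *Under Assumption 1, Algorithm 1 makes at most $4\kappa^3\Gamma^6$ queries and satisfies $\mathbb E\operatorname{gap}(\hat\theta)\le C\varepsilon\sqrt{\kappa\log n}$.*

*Proof.* See Section C in the Supplementary. ∎

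An iteration of Algorithm 1 needs only standard linear algebra and projections onto $\mathcal W$ and $\mathcal Y$. The latter set is described by a semidefinite constraint of order $d+1$ and a trace constraint.

**Theorem 3 (Conditioning).** *Under Assumption 1, let $T\ge(n\Gamma)^8$. A restarted version of the deterministic Algorithm 2 makes at most $T$ queries and satisfies $\operatorname{gap}(\hat\theta)\le C\varepsilon(1+\kappa/\sqrt{\log T})$.*

*Proof.* See Section D in the Supplementary. ∎

**Theorem 4 (Random tilting).** *Let the honest losses be convex and differentiable, assume (A2) and (B1), and let $T\ge(n\Gamma)^8$. For suitable $J$ and $\sigma$, Algorithm 3 makes at most $T$ queries and satisfies $\mathbb E\operatorname{gap}(\hat\theta)\le C\varepsilon(1+\sqrt{b/\log T})$.*

*Proof.* See Section E in the Supplementary. ∎

Theorem 4 matches (3) for every $\delta\le2/5$. For the attacker fractions used in the FedLAW experiments, the four theorems combine as follows.

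**Corollary 5.** *Let $1/10\le\delta\le2/5$, $\kappa\ge60$, $\Gamma\ge4n^2$ and $T\ge(n\Gamma)^8$.*

1. *We have $c\varepsilon\sqrt{\min\{b,\kappa\}/\log T}\le\mathcal E(T)\le C\varepsilon\sqrt{\min\{b,\kappa\}\log n}$.*
2. *If $\log T\ge\min\{b,\kappa^2\}$, then $\mathcal E(T)=\Theta(\varepsilon)$. Conversely, $\mathcal E(T)\le A\varepsilon$ with $A\ge1$ implies $\log T\ge c\min\{b,\kappa^2\}/A^4$.*
3. *If $\kappa\ge b$, then $\mathcal E(T)=\Theta\big(\varepsilon(1+\sqrt{b/\log T})\big)$.*

*Proof.* All lower bounds follow from (2). The upper bounds follow from Theorems 2 and 4, Theorems 3 and 4, and Theorem 4, respectively. Theorem 2 is needed only when $\kappa\le b$, and then $4\kappa^3\Gamma^6\le T$. ∎

## 5 Conclusion

For smooth, strongly convex losses and a constant attacker fraction, in the range of Corollary 5, the coefficient of $\varepsilon$ can be reduced from $b\kappa$ to $\sqrt{\min\{b,\kappa\}}$ with no gradient heterogeneity term. Up to logarithms, no algorithm with polynomially many queries does better. Making the coefficient constant requires $\exp(\Omega(\min\{b,\kappa^2\}))$ queries, and this exponent is tight.

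For $\kappa<b$ and intermediate query budgets, our upper and lower bounds need not match. We also do not know whether Theorems 3 and 4 can be attained with server time polynomial in $T$ and $d$. Mini-batch gradients are not treated, and the constants are not optimized.

# Supplementary

## A Mathematical Foundations

In Sections A, C, D and E we take $\varepsilon=1$.

**Lemma 6 (Robust centers).**

1. *The median reported loss at $\theta$ is within $10$ of $F(\theta)$.*
2. *If $a$ is a probability vector on $\mathcal H$ with $a_i\le10/n$, then $|\sum_ia_if_i-F|\le10$.*
3. *In any seminorm, the medoid satisfies $\sum_{\mathcal H}\|g_i-\hat g\|\le10\sum_{\mathcal H}\|g_i-g\|$ for every $g$.*

*Proof.* At least $n/2-b\ge n/10$ honest reports lie weakly on each side of the median, so (B1) gives the first claim. The second is immediate from (B1).

For the third, let $g'$ be an honest report closest to $g$. Put $X=\sum_{\mathcal H}\|g_i-\hat g\|$ and $Y=\sum_{\mathcal H}\|g_i-g'\|$, so that $Y\le2\sum_{\mathcal H}\|g_i-g\|$. Optimality of the medoid gives $X\le Y+b\|\hat g-g'\|$. Also $h\|\hat g-g'\|\le X+Y$. Since $b/h\le2/3$, we obtain $X\le5Y$. ∎

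In particular, selecting by median loss loses at most $20$ against the best queried point.

We use the regret bound of Zinkevich (2003). Consider projected gradient ascent with step $\eta$ on concave functions $r_t$, over a compact convex set of diameter at most $R_0$. For every $\tau$ and every feasible $x$,
$$\sum_{t\le\tau}\big(r_t(x)-r_t(x_t)\big)\le\frac{R_0^2}{2\eta}+\frac\eta2\sum_{t\le\tau}\|\nabla r_t(x_t)\|^2.\tag{4}$$
If the scores lie in $[0,\bar D]$, the client weights use step $1/(\bar D\sqrt J)$. Comparing with the indicator of $\mathcal H$ gives, for all $\tau\le J$,
$$\sum_{t\le\tau}\langle w_t,D_t\rangle\le\sum_{t\le\tau}\sum_{i\in\mathcal H}D_{t,i}+n\bar D\sqrt J.\tag{5}$$

The next lemma combines (4) with exponential weights (Freund and Schapire, 1997).

**Lemma 7 (Regret over candidates).** *Let the models lie in a compact convex set $\Theta'\subseteq\Theta$ containing $\theta^\star$. Suppose that $\mathbb E_t\sup_{\Theta'}(r_{t,S}^2+\|\nabla r_{t,S}\|^2)\le V^2$ for all $t,S$. Use the model step $1/(V\sqrt J)$ and the update*
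$$\pi_{t+1}(S)\propto\pi_t(S)\exp\big(\min\{1,\eta\,r_{t,S}(\theta_{t,S})\}\big),\qquad\eta=\sqrt{n/J}/V.$$
*Put $\bar r_t=\sum_S\pi_t(S)r_{t,S}(\theta_{t,S})$. Then every stopping time $\tau\le J$ satisfies*
$$\mathbb E\sum_{t\le\tau}\big(r_{t,\mathcal H}(\theta^\star)-\bar r_t\big)\le6V\sqrt{nJ}.$$

*Proof.* Let $x_{t,S}=\eta r_{t,S}(\theta_{t,S})$. For real $x$ we have $\min\{1,x\}\ge x-x^2$ and $e^{\min\{1,x\}}\le1+x+x^2$. Since $\pi_1(\mathcal H)\ge e^{-n}$ and $\pi_{\tau+1}(\mathcal H)\le1$,
$$\sum_{t\le\tau}(x_{t,\mathcal H}-x_{t,\mathcal H}^2)\le n+\sum_{t\le\tau}\sum_S\pi_t(S)(x_{t,S}+x_{t,S}^2).$$
Hence $\mathbb E\sum_{t\le\tau}(r_{t,\mathcal H}(\theta_{t,\mathcal H})-\bar r_t)\le n/\eta+2\eta JV^2=3V\sqrt{nJ}$. By (4), replacing $\theta_{t,\mathcal H}$ with $\theta^\star$ adds at most $\frac52V\sqrt J$. ∎

## B Proof of Theorem 1

**Proof roadmap.** Each loss is a smoothed linear function on a common convex body. The body has a long spike along which the honest losses decrease together. The direction of the spike encodes the Byzantine set, and a fixed query detects it with exponentially small probability. Hiding a spike or a direction by concentration goes back to Lovász and Simonovits (1992), Singer and Vondrák (2015) and Risteski and Li (2016). Here we must also hide it from all gradients, while keeping every loss convex and (B1) valid everywhere.

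We construct instances whose loss heterogeneity is at most an absolute constant $C_0\ge1$, and then multiply by $\varepsilon/C_0$. Adding a common constant makes all losses nonnegative.

### B.1 The building block

For a compact convex set $K$ and $\lambda>0$, define the Moreau envelope
$$\varphi_a(\theta)=\min_{x\in K}\Big\{\langle a,x\rangle+\frac\lambda2\|x-\theta\|^2\Big\}.$$
It is convex and $\lambda$-smooth. The minimizer is $x^a=P_K(\theta-a/\lambda)$, and $\nabla\varphi_a=\lambda(\theta-x^a)$. Moreover,
$$-\frac{\|a\|^2}{2\lambda}\le\varphi_a(\theta)-\varphi_0(\theta)-\langle a,x^0\rangle\le0.\tag{6}$$
For the upper bound, take $x=x^0$. For the lower bound, use $\|x-\theta\|^2\ge\|x^0-\theta\|^2+\|x-x^0\|^2$ for $x\in K$ and complete the square.

### B.2 The bound $\mathcal E(T)\ge c\varepsilon$

This step is the usual indistinguishability argument. Take $K=[-1,1]$, $A=h/b$ and $\lambda=6A$. Each client holds $\varphi_a(\theta)+\theta^2/2$. We use $a=A$ for $b+1$ clients, $a=-A$ for another $b+1$, and $a=0$ for the rest. This is possible because $n-2b\ge2$.

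The Byzantine set consists of $b$ clients with the same nonzero $a$. The two choices of sign give identical transcripts, and every Byzantine loss is also held by an honest client.

At most $3b$ honest clients have $a\ne0$. By (6), the heterogeneity is at most $7$, and the two objectives satisfy
$$-\tfrac14\le F_\pm-(\varphi_0+\theta^2/2\pm x^0)\le0.$$
Thus $(F_++F_-)/2\ge-1/4$ everywhere, while $F_\pm(\mp1)\le-1/2$. Every output has average gap at least $1/4$. The condition number is $1+6A\le6/\delta$. The minimizers lie in $[-1,1]$, where gradients are at most $12n\le4n^2$.

### B.3 The hidden spike

Let $k=\log(2n(T+1))$ and $m=\lceil2/\delta\rceil$, so $5\le m\le2.4/\delta$. Fix $p\in\{1,2\}$ and an integer $1\le B\le b/5$. Put
$$N=mB\le0.48n,\qquad\Delta=\sqrt{\frac{B}{8m^{p-1}k}},\qquad\mu=\frac1{\Delta mN},\qquad\lambda=\begin{cases}1,&p=1,\\2/\sqrt N,&p=2.\end{cases}$$
Until Section B.6, assume $\Delta\ge144$. Then $\mu\le1/(5N)$ and $1/\sqrt N\le\lambda\le1$.

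Split $[N]$ into $B$ blocks of size $m$. Mark one index in each block, uniformly and independently. Let $v_j=(m-1)\Delta$ for marked $j$, and $v_j=-\Delta$ otherwise. Then $\|v\|^2\le\Delta^2mN\le N^2$. Define
$$K_0=\{x\in\mathbb R^N:\|x\|_p\le N^{1/p}\},\qquad K=\operatorname{conv}\big(K_0\cup(v+\tfrac12K_0)\big).$$
All points of $K$ have norm at most $2N$.

The model is $(\theta,s)\in\mathbb R^N\times\mathbb R$. Put $\psi=\frac\mu2(\|\theta\|^2+s^2)+\frac\lambda2s^2$. There are two kinds of clients.

- The $n-3$ *ordinary* clients are spread as evenly as possible over the types $j\in[N]$. A client of type $j$ holds $\varphi_{e_j}+\psi$.
- Three *auxiliary* clients hold $\varphi_0+\psi+\frac9\lambda\sin(\lambda s/3+2\pi l/3)$ for $l=0,1,2$. They serve only to enforce the condition on gradient norms.

Each type has at most $2n/N$ clients, so at most $2n/m\le b$ clients have marked types. Declare these Byzantine, together with further ordinary clients to reach exactly $b$. Writing $j(i)$ for the type of client $i$, we have
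$$\frac1h\sum_{i\text{ ordinary}}|x_{j(i)}|\le\frac{2n}{hN}\|x\|_1\le4\qquad(x\in K_0).\tag{7}$$

### B.4 Verifying the assumptions

**Conditions (A1) and (A2).** All losses are $\mu$-strongly convex and $(2\lambda+\mu)$-smooth. The three sines cancel in $F$, so its minimizer has $s=0$. The gradient formula shows that its $\theta$-component is $\lambda/(\lambda+\mu)$ times a point of $K$, and hence has norm at most $2N$. On the ball of radius $2N$, all gradients have norm at most $8N$. Rescaling this ball to $\Theta$ gives the gradient bound $16N^2\le4n^2$.

**Condition (B1).** Fix $(\theta,s)$. We find a number $\nu$ such that $\frac1h\sum|f_i-\nu|\le8$, where the sum is over the honest ordinary clients. All of these have unmarked types.

For $p=1$, write $x^0=av+x'$ with $a\in[0,1]$ and $x'\in K_0$. By (6), unmarked $j$ satisfy
$$|\varphi_{e_j}-\varphi_0+a\Delta|\le|x'_j|+1/2.$$
Now apply (7).

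For $p=2$, write
$$\varphi_{e_j}(\theta)=\frac\lambda2\|\theta\|^2-\Phi(\lambda\theta-e_j),\qquad\Phi(z)=\max_{x\in K}\Big\{\langle z,x\rangle-\frac\lambda2\|x\|^2\Big\}.$$
Let $\Pi$ be the projection onto $v^\perp$. The body $K$ is invariant under orthogonal maps that fix $v$, and $\|\Pi x\|\le\sqrt N$ on $K$. Therefore $\Phi(z)$ is a function of $\langle z,v\rangle$ and $\|\Pi z\|$, and is $\sqrt N$-Lipschitz in the latter.

For unmarked $j$, neither $\langle e_j,v\rangle$ nor $\beta=\|\Pi e_j\|$ depends on $j$. With $y=\lambda\Pi\theta$,
$$\|\Pi(\lambda\theta-e_j)\|^2=\|y\|^2+\beta^2-2y_j.$$
If $y=0$, all the unmarked losses agree. Otherwise this norm is within $2|y_j|/\|y\|$ of $\sqrt{\|y\|^2+\beta^2}$. So the unmarked losses are within $2|x'_j|$ of a common value, where $x'=\sqrt N\,y/\|y\|\in K_0$. Again apply (7).

In both cases each honest ordinary loss is within $2N$ of $\nu$. By (6), each auxiliary loss is within $2N+10/\lambda\le12N$ of every ordinary loss. Since $N\le h$, we get $\frac1h\sum_{\mathcal H}|f_i-\nu|\le50$. The heterogeneity is therefore at most $100$.

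**Gradient norms.** Let $g=(\lambda+\mu)(\theta-x^0)+\mu x^0$ be the $\theta$-gradient of the auxiliary losses. For type $j$, the $\theta$-gradient is $g+\xi$, where $\xi=\lambda(x^0-x^{e_j})$ and $\|\xi\|\le1$. The variational inequality for the projection $x^{e_j}$, tested at $x^0$, gives
$$\langle\theta-x^0,\xi\rangle\le\langle e_j-\xi,\xi\rangle/\lambda\le1/(4\lambda).$$
Hence $\langle g,\xi\rangle\le1/2+2N\mu\le1$. Every ordinary gradient thus has squared norm at most $\|g\|^2+(\lambda+\mu)^2s^2+3$. The three auxiliary gradients have average squared norm $\|g\|^2+(\lambda+\mu)^2s^2+9/2$, which is larger.

### B.5 The spike is not detected

Define a reference system by replacing $K$ with $K_0$. It does not depend on the marks. Fix $\theta$ and $a\in\{0,e_1,\dots,e_N\}$, and put
$$\bar x=P_{K_0}(\theta-a/\lambda),\qquad y=\theta-a/\lambda-\bar x.$$
Then $\langle y,\bar x\rangle=\max_{x\in K_0}\langle y,x\rangle=:Q$. Here $Q=N\|y\|_\infty$ for $p=1$, and $Q=\sqrt N\|y\|$ for $p=2$.

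If $\langle y,v\rangle\le Q/2$, then $\langle y,x\rangle\le Q$ on all of $K$, so $x^a=\bar x$. In that case the value and gradient of $\varphi_a$ agree with the reference system. This always holds when $y=0$.

For $y\ne0$, the variable $\langle y,v\rangle$ is a sum of $B$ independent centered terms. The term of block $l$ ranges over an interval of length at most $2m\Delta\|y_{(l)}\|_\infty$, where $y_{(l)}$ is the restriction of $y$ to that block. Hoeffding's inequality gives
$$\Pr\big(\langle y,v\rangle>Q/2\big)\le\exp\left(-\frac{Q^2}{8m^2\Delta^2\sum_l\|y_{(l)}\|_\infty^2}\right)\le\exp\left(-\frac{B}{8m^{p-1}\Delta^2}\right)=e^{-k}.$$

Fix the algorithm's random seed and run it on the reference system. Take a union bound over its $T$ queries, its output, and the $N+1\le n$ choices of $a$. With probability at least $1/2$, the true run is identical to the reference run, and $x^0\in K_0$ at the output.

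On this event, (6) and (7) show that the average loss of *any* $h$ clients at the output is at least
$$-\frac1{2\lambda}-4-\frac{27}{\lambda h}\ge-\frac1{2\lambda}-31.$$
On the other hand, $v-e_j/\lambda\in K$. For unmarked $j$ this gives $\varphi_{e_j}(v)\le-\Delta-1/(2\lambda)$. Also $\varphi_0(v)=0$ and $\psi(v,0)\le\Delta/2$. Therefore
$$F(v,0)\le\frac\Delta2-\frac{h-3}h\Big(\Delta+\frac1{2\lambda}\Big)\le-\frac\Delta2-\frac1{2\lambda}+5.$$
The gap is at least $\Delta/2-36\ge\Delta/4$ with probability at least $1/2$. After averaging over seeds, some fixed marking gives expected gap at least $\Delta/8$. Since the bound at the output holds for any $h$ clients, Remark 1 follows as well.

### B.6 Choosing the parameters

For (2), take $p=2$ and $B=\lfloor\min\{b/5,\kappa\sqrt k/(3m)\}\rfloor$. The condition number is
$$1+2\lambda/\mu=1+\sqrt2\,mB/\sqrt k\le\kappa.$$
If $B\ge1$, then $\Delta^2\ge c\min\{\delta b/k,\ \delta^2\kappa/\sqrt k\}$.

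For (3), take $p=1$ and $B=\lfloor b/5\rfloor$. The condition number is $1+2\Delta mN\le1+2N^2\le n^2$. If $B\ge1$, then $\Delta^2\ge cb/k$.

In both cases $k=\Theta(\log T)$. If $B=0$ or $\Delta<144$, the claimed bound is $O(\varepsilon)$ and follows from Section B.2. ∎

## C Proof of Theorem 2

Fix an iteration. For a function $f$, write $\tilde f(\theta)=\mathbb Ef(\theta+\Sigma^{1/2}\xi/\sqrt\kappa)$, where $\xi$ is standard Gaussian. For honest $i$, the function $\tilde f_i$ is $\mu$-strongly convex, and
$$f_i\le\tilde f_i\le f_i+\frac\mu2\operatorname{tr}\Sigma.\tag{8}$$

Strong convexity and (A2), applied at two antipodal points of $\Theta$, give $\mu\le\Gamma$. A sampled gradient therefore has mean squared distance at most $L^2/\kappa\le\kappa\Gamma^2$ from $\nabla f_i(\theta_t)$. It follows that $\nabla\tilde f_i(\theta_t)$ lies in the clipping ball, and that
$$\mathbb E_t\|g_i-\nabla\tilde f_i(\theta_t)\|\le1.\tag{9}$$

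**Bounding the honest scores.** Put $y=\theta_t+\Sigma^{1/2}\xi/\sqrt\kappa$. Gaussian integration by parts gives
$$\Sigma^{1/2}\nabla\tilde u_i(\theta_t)=\sqrt\kappa\,\mathbb E[u_i(y)\xi].$$
The norm of this vector is at most $\sqrt\kappa\,\mathbb E|u_i(y)Z_i|$, where $Z_i$ is the component of $\xi$ in its direction. We have $|u_i|\le h$ and $\mathbb E[|Z_i|\mathbf1\{|Z_i|>\sqrt{2\log n}\}]\le1/n$. Hence
$$\|\nabla\tilde u_i(\theta_t)\|_\Sigma\le\sqrt\kappa\big(\sqrt{2\log n}\,\mathbb E|u_i(y)|+1\big).$$
Sum over $\mathcal H$, and use (B1), (9) and Lemma 6(3) with $g=\nabla\tilde F(\theta_t)$. This yields
$$\mathbb E_t\sum_{i\in\mathcal H}D_i\le Cn\sqrt{\kappa\log n}.\tag{10}$$

**Bounding the rewards.** The matrix $X$ is affine in $(\theta,M)$ and positive semidefinite on $\mathcal Y$, so $r_t$ is concave. At the current state $X=\Sigma$, and
$$r_t(\theta_t,M_t)\le5+\frac5n\langle w,D\rangle-\frac\mu2\operatorname{tr}\Sigma.\tag{11}$$

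At $(\theta^\star,\theta^\star\theta^{\star\top})$ we have $X=(\theta_t-\theta^\star)(\theta_t-\theta^\star)^\top$. For $i\in\mathcal H$, let $a_i=w_i/\sum_{j\in\mathcal H}w_j$. The denominator is at least $n-2b\ge n/5$, so $a_i\le5w_i/n$. Consequently,
$$r_t(\theta^\star,\theta^\star\theta^{\star\top})\ge\sum_{i\in\mathcal H}a_i\langle g_i,\theta_t-\theta^\star\rangle-\frac\mu2\|\theta_t-\theta^\star\|^2.$$
By (9), strong convexity, (8) and Lemma 6(2),
$$\mathbb E_t\,r_t(\theta^\star,\theta^\star\theta^{\star\top})\ge\operatorname{gap}(\theta_t)-22-\frac\mu2\operatorname{tr}\Sigma.\tag{12}$$

**Assembling the result.** The set $\mathcal Y$ has diameter at most $3$, and $\|\nabla r_t\|\le C\kappa\Gamma^2$ on it. With step $1/(\kappa\Gamma^2\sqrt J)$, the regret in (4) is at most $CJ$. The trace terms in (11) and (12) cancel, so
$$\frac1J\sum_t\mathbb E\operatorname{gap}(\theta_t)\le C+\frac5{nJ}\sum_t\mathbb E\langle w_t,D_t\rangle\le C\sqrt{\kappa\log n}.$$
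The last step uses (10) and (5) with $\bar D=4\sqrt\kappa\,\Gamma$. Convexity of $F$ completes the proof. ∎

## D Proof of Theorem 3

The main tool is a variant of Landau's inequality between a function and its first two derivatives. It allows a different direction for each client.

**Lemma 8.** *Let $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le R^2$. Suppose that $c_ic_i^\top\preceq\Sigma$ and $\|c_i\|\le\gamma$ for all $i\in\mathcal H$. Then, for every $\theta$,*
$$\frac1h\sum_{i\in\mathcal H}|\langle\nabla u_i(\theta),c_i\rangle|\le5\sqrt{LR\gamma}.$$

*Proof.* Let $\xi$ be standard Gaussian, let $\lambda>0$, and put $y=\theta+\lambda\Sigma^{1/2}\xi$. Fix $i$ with $c_i\ne0$, and write $c_i=\Sigma^{1/2}a$ with $\|a\|\le1$.

Put $Z=\langle\xi,a\rangle/\|a\|$ and $y'=y-2\lambda Zc_i/\|a\|$. The point $y'$ is obtained by reflecting $\xi$, so it has the same law as $y$. Since $\nabla u_i$ is $2L$-Lipschitz, the mean value theorem gives
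$$|u_i(y)-u_i(y')|\ge2\lambda|Z|\Big(|\langle\nabla u_i(\theta),c_i\rangle|-2L\gamma\max\{\|y-\theta\|,\|y'-\theta\|\}\Big).$$
Take expectations, using $\mathbb E|Z|\ge3/4$ and the Cauchy–Schwarz inequality:
$$\tfrac34|\langle\nabla u_i(\theta),c_i\rangle|\le\mathbb E|u_i(y)|/\lambda+3L\gamma R\lambda.$$
The law of $y$ does not depend on $i$. Average over $\mathcal H$, apply (B1), and optimize $\lambda$. ∎

**One run.** Suppose a cell is split on an event $\{i\in A_S\}$ of conditional probability $p\in(0,1)$. The average conditional variance of $\theta_S$ within that cell falls by $\|c_{i,\mathcal C}\|^2/(p(1-p))\ge\gamma_{\mathcal C}^2$. If $p\in\{0,1\}$, then $\gamma_{\mathcal C}=0$. The initial variance is at most $R^2$, so the chosen partition satisfies
$$\sum_{\mathcal C}\pi(\mathcal C)\gamma_{\mathcal C}^2\le R^2/k.$$

Let $\Sigma_{\mathcal C}$ be the conditional covariance of $\theta_S$. By Cauchy–Schwarz, $c_{j,\mathcal C}c_{j,\mathcal C}^\top\preceq\Sigma_{\mathcal C}$ for all $j$. Apply Lemma 8, giving client $i$ the vector $c_{j,\mathcal C}$ that attains $\|\nabla u_i(\theta_{\mathcal C})\|_{\mathcal C}$. With Lemma 6(3) and Jensen's inequality, this gives
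$$\sum_{i\in\mathcal H}D_i\le50h\sum_{\mathcal C}\pi(\mathcal C)\sqrt{LR\gamma_{\mathcal C}}\le50n\sqrt L\,R\,k^{-1/4}.$$

Because $|A_S|$ is constant, $\sum_{i\in U}c_{i,\mathcal C}=0$. By (1),
$$\bar r=-\frac1q\sum_{\mathcal C}\pi(\mathcal C)\sum_{i\in U}\langle g_{i,\mathcal C}-\hat g_{\mathcal C},c_{i,\mathcal C}\rangle\le\frac{50}n\langle w,D\rangle.$$
For the cell $\mathcal C$ that contains $\mathcal H$, convexity and Lemma 6(2) give $r_{\mathcal H}(\theta^\star)\ge\operatorname{gap}(\theta_{\mathcal C})-20$.

Now use Lemma 7 with $V=3\Gamma$, and (5) with $\bar D=2\Gamma$. Since $J\ge n\Gamma^2$, the output of the run has gap at most
$$C_1\big(1+\sqrt L\,R\,k^{-1/4}\big),$$
where $C_1$ is an absolute constant.

**Restarting.** A point with gap at most $\Delta$ lies within $R=\sqrt{2\Delta/\mu}$ of $\theta^\star$. A run on the ball of this radius around that point returns a gap of at most
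$$C_1+C_1\sqrt{2\kappa\Delta/\sqrt k}\le\Delta/2+C_1+C_1^2\kappa/\sqrt k.$$
Start at the origin with $\Delta=\Gamma$, and use the right-hand side as the next value of $\Delta$. After $\lceil\log_2\Gamma\rceil$ runs, the gap is at most $C(1+\kappa/\sqrt k)$. The total number of queries is at most $4n\Gamma^32^k$. For $k=\lfloor\frac12\log_2T\rfloor$ this is at most $T$. ∎

## E Proof of Theorem 4

Take $J=\lfloor T/(2n)\rfloor$ and $\sigma=\min\{1/4,\sqrt{\log T/(48b)}\}$. Since $e^{24\sigma^2b}\le\sqrt T$ and $T\ge(n\Gamma)^8$,
$$J\ge n\Gamma^4e^{24\sigma^2b}.\tag{13}$$
It suffices to prove that the expected gap is $O(1/\sigma)$.

### E.1 Properties of the tilt

The Laplace density changes by a factor of at most $e$ under shifts of length at most one. Hence, for every function $\phi\ge0$,
$$e^{-1}\mathbb E_t\phi(z)\le\mathbb E_t\phi(z^{i,a})\le e\,\mathbb E_t\phi(z).\tag{14}$$

Since $|A_S|$ is constant, $\phi(z)=F(\theta(z))$ is invariant under adding a constant to all coordinates. Thus $\sum_i\partial_i\phi=0$. Integrating over $\omega_i$ gives
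$$\mathbb E_t\sum_{i\in U}\big(F(\theta^{i,1})-F(\theta^{i,0})\big)=\sigma\,\mathbb E_t\sum_{i\in U}\partial_i\phi(z)=0.\tag{15}$$

Next, $\rho^{i,1}(S)$ is proportional to $\rho^{i,0}(S)(1+(e^\sigma-1)\mathbf1[i\in A_S])$. Substituting this in $\sum_S\pi(S)\rho^{i,1}(S)(\theta^{i,1}-\theta_S)=0$ yields
$$\theta^{i,0}-\theta^{i,1}=(e^\sigma-1)\sum_{S:\,i\in A_S}\pi(S)\rho^{i,0}(S)(\theta^{i,1}-\theta_S).\tag{16}$$

Finally, we bound the moments of $\rho_z$. For $|x|\le1/2$,
$$\mathbb Ee^{x(\xi_i+\omega_i-1/2)}\le\frac{e^{x^2/8}}{1-x^2}\le e^{2x^2}.$$
The vector $a=\mathbf1_{A_S}-\mathbf1_{A_{S'}}$ has coordinate sum zero and $\|a\|_\infty\le1$. By (1), $\|a\|^2\le2b$. We have $1/\rho_z(S)=\mathbb E_{S'\sim\pi}e^{-\langle z,a\rangle}$, and Jensen's inequality gives $\rho_z(S)^2\le\mathbb E_{S'\sim\pi}e^{2\langle z,a\rangle}$. Therefore
$$\mathbb E_t\rho_z(S)^2\le e^{16\sigma^2b},\qquad\mathbb E_t\rho_z(S)\ge\frac1{\mathbb E_t[1/\rho_z(S)]}\ge e^{-4\sigma^2b}.$$
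Put $W_S=\frac1n\sum_{i\in A_S}\rho^{i,0}(S)$. By (1) and (14),
$$\mathbb E_tW_S\ge\frac{\mathbb E_t\rho_z(S)}{28}\ge\frac{e^{-4\sigma^2b}}{28},\qquad\mathbb E_tW_S^2\le e^{1+16\sigma^2b}.\tag{17}$$
So Lemma 7 applies with $V=C\Gamma e^{8\sigma^2b}/\sigma$. By Lemma 6(1), inequality (5) applies with $\bar D=14\Gamma$.

### E.2 Bounding the average reward

For honest $i\in U$, convexity and Lemma 6(1) give $D_i\le|u_i(\theta^{i,0})|+|u_i(\theta^{i,1})|+20$. By (14) and (B1), $\mathbb E_t\sum_{\mathcal H}D_i\le26n$.

Identity (16) shows that
$$\bar r=\frac1{n(e^\sigma-1)}\sum_{i\in U}\langle g_i,\theta^{i,0}-\theta^{i,1}\rangle-\Lambda\sum_S\pi(S)W_S.$$
For every $i\in U$, honest or not, the inner product is at most $D_i+F(\theta^{i,0})-F(\theta^{i,1})+20$. Using (1), (15), (17) and $\sum_S\pi(S)\rho_z(S)=1$, we get
$$\mathbb E_t\bar r\le\frac{5\,\mathbb E_t\langle w,D\rangle+20n}{n\sigma}-\frac\Lambda{28}.$$
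Since $\Lambda/28=150/\sigma$, inequality (5) implies, for every stopping time $\tau\le J$,
$$\mathbb E\sum_{t\le\tau}\bar r_t\le70\,\Gamma\sqrt J/\sigma.\tag{18}$$

### E.3 Bounding the reward of the honest set

Write $W_t$ for $W_{\mathcal H}$ in iteration $t$, and put
$$Y_t=\frac1n\sum_{i\in A_{\mathcal H}}\rho^{i,0}(\mathcal H)\operatorname{gap}(\theta^{i,1}).$$
For $i\in A_{\mathcal H}$ we have $\rho^{i,0}(\mathcal H)\le\rho^{i,1}(\mathcal H)$. Convexity then gives
$$r_{t,\mathcal H}(\theta^\star)\ge Y_t-\Lambda W_t-\frac1n\sum_{i\in A_{\mathcal H}}\rho^{i,1}(\mathcal H)\big(|u_i(\theta^{i,1})|+|u_i(\theta^\star)|\big).$$
By (14), (B1) and (17), the last term has conditional expectation at most $2e\,\mathbb E_t\rho_z(\mathcal H)\le153\,\mathbb E_tW_t$. With $\Lambda'=\Lambda+153$,
$$\mathbb E_t\,r_{t,\mathcal H}(\theta^\star)\ge\mathbb E_t[Y_t-\Lambda'W_t].\tag{19}$$

### E.4 Assembling the result

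Let $\tau$ be the first iteration that queries a point with gap at most $2\Lambda'$, and let $\tau=J$ if there is none. For $t<\tau$ we have $Y_t\ge2\Lambda'W_t$, and $Y_\tau\ge0$. Combining (18), (19) and Lemma 7 gives
$$\Lambda'\,\mathbb E\sum_{t\le\tau}W_t\le2\Lambda'\,\mathbb EW_\tau+C\Gamma e^{8\sigma^2b}\sqrt{nJ}/\sigma.$$
By (17),
$$\mathbb EW_\tau\le\Big(\sum_{t\le J}\mathbb EW_t^2\Big)^{1/2}\le\sqrt{eJ}\,e^{8\sigma^2b},\qquad\mathbb E\sum_{t\le\tau}W_t\ge\frac{e^{-4\sigma^2b}}{28}\,\mathbb E\tau.$$
Since $\Lambda'\ge1/\sigma$, it follows that $\mathbb E\tau\le C\Gamma e^{12\sigma^2b}\sqrt{nJ}$.

By (13), the probability that no queried point has gap at most $2\Lambda'$ is at most $\mathbb E\tau/J\le C/\Gamma$. Every point of $\Theta$ has gap at most $2\Gamma$. The expected gap of the output is therefore at most $2\Lambda'+20+C=O(1/\sigma)$. ∎
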